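# Linear Convergence Analysis of Two-Layer ReLU Networks with Weight Decay and Generic Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an error bound for two-layer ReLU networks with weight decay, for arbitrary inputs and almost every label vector, under the squared, cross-entropy and logistic losses. The bound holds on the whole parameter space, with a constant independent of the width. For such labels, gradient flow converges exponentially to a critical point from every initialization. For continuously differentiable variants such as the squared ReLU, small-step gradient descent from a random initialization converges linearly to a global minimizer once the width is large enough. The constants are not explicit.

## 1 Preliminaries and Main Results

Let $x_1,\dots,x_N\in\mathbb R^d$ be arbitrary inputs and write $t_+=\max\{t,0\}$. A ReLU neuron with parameter $\theta=(a,w)\in\mathbb R^K\times\mathbb R^d$ contributes

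$$\phi(a,w)=\big(a\,(w^Tx_i)_+\big)_{i\in[N]}\tag{1}$$

to the outputs. Hidden biases are obtained by appending a constant to the inputs. For a network $\Theta=(\theta_1,\dots,\theta_m)$ of width $m$ and a penalty $\lambda>0$, consider

$$\min_\Theta\ F(\Theta):=\mathcal L\Big(\sum_{j=1}^m\phi(\theta_j),\,y\Big)+\frac\lambda2\sum_{j=1}^m\|\theta_j\|^2.\tag{2}$$

We use only the following property of (1), which is assumed throughout.

**Definition 1** (Piecewise quadratic neuron). *A continuous map $\phi:\mathbb R^p\to\mathbb R^n$ is piecewise quadratic if finitely many hyperplanes through the origin cut $\mathbb R^p$ into cells on each of which every coordinate of $\phi$ is a quadratic form.*

Leaky ReLU neurons also qualify, and so do the following $C^1$ maps.

- $\phi(w,h)=\mathcal A(wh^T)$ for any linear map $\mathcal A$. This covers matrix sensing and completion at every rank. The identity map gives the unconstrained features model of neural collapse.
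- The squared ReLU pair $\phi(w,w')=\big((w^Tx_i)_+^2-(w'^Tx_i)_+^2\big)_i$.
- The smoothed ReLU with entries $\frac1{4\epsilon}\big[(w^Tx_i+\epsilon a_k)_+^2-(w^Tx_i-\epsilon a_k)_+^2\big]$. Such an entry equals $a_k(w^Tx_i)_+$ whenever $|w^Tx_i|\ge\epsilon|a_k|$.

The loss is one of the following, with labels in the indicated set $\mathcal Y$.

**(L1)** Mean squared error (MSE): $\mathcal L(z,y)=\frac1{2N}\|z-y\|^2$, with $\mathcal Y=\mathbb R^n$.

**(L2)** Cross-entropy: $\mathcal L(z,y)=\frac1N\sum_i\big(\log\sum_ke^{z_{ik}}-y_i^Tz_i\big)$, where each $y_i\in\mathbb R^K$ is a positive probability vector.

**(L3)** Logistic: $\mathcal L(z,y)=\frac1N\sum_i\log(1+e^{-y_iz_i})$, with $n=N$ and $\mathcal Y=(\mathbb R\setminus\{0\})^N$.

For (L3) and the neuron (1) without biases, replacing $(x_i,y_i)$ by $(|y_i|x_i,\operatorname{sign}y_i)$ leaves $F$ unchanged. In that case "almost every $y$" means arbitrary $\pm1$ labels, arbitrary input directions, and almost all input lengths.

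Let $\partial F$ be the Clarke subdifferential, and call $\Theta$ critical if $0\in\partial F(\Theta)$.

**Theorem 1** (Error bound). *Fix $\phi$, one of the three losses, and $\lambda>0$. There is a set $\mathcal Y_0\subseteq\mathcal Y$ of full Lebesgue measure with the following property. For each $y\in\mathcal Y_0$ there exist a finite set $\mathcal V\subset\mathbb R$ and a constant $\kappa>0$ such that, for every width $m$ and every $\Theta$,*

$$\operatorname{dist}(F(\Theta),\mathcal V)\le\kappa\operatorname{dist}^2(0,\partial F(\Theta)).\tag{3}$$

The next two theorems use the $\mathcal Y_0$, $\mathcal V$ and $\kappa$ constructed in the proof. Let $\gamma$ be half the smallest gap in $\mathcal V$, with $\gamma=1$ if $\mathcal V$ is a singleton. A *gradient flow* is a locally absolutely continuous curve on $[0,\infty)$ with $\dot\Theta(t)\in-\partial F(\Theta(t))$ for almost every $t$.

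**Theorem 2** (Linear convergence). *Let $y\in\mathcal Y_0$, and let the width be arbitrary.*

*(i) Every gradient flow converges to a critical point $\Theta^\infty$. For a constant $C$ depending on the trajectory,*

$$F(\Theta(t))-F(\Theta^\infty)\le Ce^{-t/\kappa},\qquad\|\Theta(t)-\Theta^\infty\|\le Ce^{-t/(2\kappa)}.$$

*(ii) Let $\mathcal X$ be the optimal solution set of Problem (2). Whenever $F(\Theta)\le\min F+\gamma$,*

$$\operatorname{dist}(\Theta,\mathcal X)\le2\kappa\operatorname{dist}(0,\partial F(\Theta)).\tag{4}$$

*(iii) Suppose that a sequence with steps $\Delta_k=\Theta^{k+1}-\Theta^k$ satisfies, for some $\kappa_1,\kappa_2>0$,*

(A1) $F(\Theta^{k+1})\le F(\Theta^k)-\kappa_1\|\Delta_k\|^2$,

(A2) $\min_{l\in\{k,k+1\}}\operatorname{dist}(0,\partial F(\Theta^l))\le\kappa_2\|\Delta_k\|$.

*Then its objective values converge Q-linearly, and the sequence converges R-linearly to a critical point.*

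Part (iii) applies to the proximal point method. If $\phi$ is $C^1$, it also applies to small-step gradient descent, by Lemma 3. In the $C^1$ case we can identify the limit.

**Theorem 3** (Global optimality). *Suppose that $\phi$ is $C^1$, and let $y$ lie in the closure of $\mathcal Y$. Let $\xi_1,\xi_2,\dots$ be i.i.d. with full support in $\mathbb R^p$ and finite second moment. Run gradient descent with step size $\eta$ from $\theta_j^0=\xi_j/\sqrt m$. There is $\eta_0>0$ such that the following hold for each $\eta\in(0,\eta_0]$.*

*(i) Almost surely, for all sufficiently large $m$, the iterates converge to a global minimizer $\Theta^\infty$.*

*(ii) If $y\in\mathcal Y_0$, there is a deterministic $C$, independent of $m$, such that almost surely, for all sufficiently large $m$ and all $k\ge0$,*

$$F(\Theta^k)-\min F\le C\rho^k,\qquad\|\Theta^k-\Theta^\infty\|\le C\rho^{k/2},\qquad\rho:=\frac{2\kappa}{2\kappa+\eta}.$$

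Our starting point is [1], which proves a bound of the form (4) for the unconstrained features model with the MSE loss and balanced one-hot labels. Its proof uses an explicit description of the solutions, as does the extension to deep linear networks in [2]. No such description is available when the features are computed from general data by a nonlinear layer.

For ReLU networks, linear rates are known in the kernel regime [3] and in teacher–student models [4]. Milne [5] proves piecewise strong convexity on a region of small training error. Łojasiewicz arguments give polynomial rates with an unspecified exponent [6].

The closest results are those of Chizat and Bach [7] and Chizat [8]. The former prove global optimality of an infinite-width flow, assuming that it converges. The latter proves a width-independent gradient inequality near the optimum, assuming $C^2$ features and a nondegenerate sparse minimizer. Theorem 1 allows kinks, requires no nondegeneracy hypothesis, and covers every critical point.

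Earlier genericity theorems perturb the objective in all variables [9], or give each weight its own generic penalty [10]. Generic labels suffice at minimizers with zero residual [11, Proposition 3.4]. We perturb only the labels and allow nonzero residuals. The new ingredient is Proposition 1, which holds for every quadratic parametrization and fails for cubic ones.

The results have three limitations. We do not estimate $\kappa$ or the width required in Theorem 3. Constant-step gradient descent for the nonsmooth neuron (1) is not covered. Finally, multiclass one-hot labels may lie outside $\mathcal Y_0$, although an arbitrarily small random perturbation with a density on $\mathcal Y$ lands in $\mathcal Y_0$ almost surely.

We use the following standard facts about sets and maps definable in the o-minimal structure $\mathbb R_{\exp}$. These include all semialgebraic sets and maps.

**Fact 1** (cf. [12]). *Every semialgebraic set is a finite disjoint union of smooth semialgebraic submanifolds. Definable maps do not increase dimension, and they preserve it if their fibers are finite. The image of a definable manifold under a smooth definable map of rank at most $n$ has dimension at most $n$. A definable subset of $\mathbb R^n$ of dimension less than $n$ has measure zero.*

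**Notation.** Norms are Euclidean or $L^2$ norms, and $[N]=\{1,\dots,N\}$. The loss (L2) depends only on the differences $z_{ik}-z_{iK}$. For this loss we take those differences as the outputs, and the first $K-1$ probabilities as the labels. In all three cases $\mathcal Y$ is then open in $\mathbb R^n$, and $\mathcal L$ is analytic, nonnegative, and convex in $z$.

## 2 Quadratic Models with Generic Labels

Let $\Phi:\mathbb R^P\to\mathbb R^n$ be any map whose coordinates are quadratic forms. We begin with the smooth function

$$f(u):=\mathcal L(\Phi(u),y)+\frac\lambda2\|u\|^2.\tag{5}$$

Put $J=D\Phi(u)$ and $S(r)=\lambda I-\sum_ir_i\nabla^2\Phi_i$, so that $S(r)u=\lambda u-J^Tr$. With $r=-\nabla_z\mathcal L(\Phi(u),y)$ and $H=\nabla_z^2\mathcal L(\Phi(u),y)$, we have

$$\nabla f(u)=S(r)u,\qquad\nabla^2f(u)=S(r)+J^THJ.\tag{6}$$

For a fixed residual $r$, stationarity is therefore a linear condition on $u$. By Fact 1, we can partition $\mathbb R^n$ into finitely many smooth semialgebraic manifolds $\mathcal R_\alpha$ on each of which $S(r)$ has constant rank. Define

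$$\mathcal E_\alpha:=\{(r,u):r\in\mathcal R_\alpha,\ S(r)u=0\}.$$

These sets do not depend on $y$.

**Lemma 1.** *Each $\mathcal E_\alpha$ is a smooth manifold. At $(r,u)\in\mathcal E_\alpha$, let $T$ be the tangent space of $\mathcal R_\alpha$ at $r$, and let $\mathcal K=\ker S(r)$. Then:*

*(i) The tangent space of $\mathcal E_\alpha$ is $\{(\dot r,v):\dot r\in T,\ S(r)v=J^T\dot r\}$.*

*(ii) $T\subseteq(J\mathcal K)^\perp$.*

*(iii) The map $\pi(r,u)=(r,\Phi(u))$ on $\mathcal E_\alpha$ has rank $\dim T+\dim J\mathcal K\le n$.*

*Proof.* Since $S$ has constant rank, $\mathcal E_\alpha$ is a smooth vector bundle over $\mathcal R_\alpha$. Its tangent space projects onto $T$ and has dimension $\dim T+\dim\mathcal K$. Differentiating $S(r)u=0$ shows that it is contained in the space in (i). That space has dimension at most $\dim T+\dim\mathcal K$, which proves (i).

Every $\dot r\in T$ has a lift $(\dot r,v)$. As $S(r)$ is symmetric, $J^T\dot r=S(r)v\in\mathcal K^\perp$. This proves (ii).

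The image of $D\pi:(\dot r,v)\mapsto(\dot r,Jv)$ projects onto $T$ with kernel $\{0\}\times J\mathcal K$. Together with (ii), this gives (iii). □

**Proposition 1.** *For almost every $y\in\mathcal Y$, the function $f$ is Morse–Bott: each critical point $u$ lies on a smooth submanifold $\mathcal M$ of critical points whose tangent space at $u$ is $\ker\nabla^2f(u)$.*

*Proof.* Define

$$\Psi_y:\mathcal E_\alpha\to\mathbb R^n,\qquad\Psi_y(r,u)=r+\nabla_z\mathcal L(\Phi(u),y).$$

By (6), $u$ is critical exactly when $(r,u)$ is a zero of $\Psi_y$ for some $r$ and $\alpha$.

*Step 1: for almost every $y$, zero is a regular value of $\Psi_y$ on every $\mathcal E_\alpha$.* Let $\mathcal O\subseteq\mathcal E_\alpha\times\mathcal Y$ be the open set on which $\partial_y\nabla_z\mathcal L(\Phi(u),y)$ is invertible. On $\mathcal O$, the map $(r,u,y)\mapsto\Psi_y(r,u)$ is a submersion, so its zero set is a smooth manifold. Apply Sard's theorem to the projection of this manifold to $\mathcal Y$. It follows that, for almost every $y$, the derivative $D\Psi_y$ is onto at every zero with $(r,u,y)\in\mathcal O$. For (L1) and (L2) we have $\partial_y\nabla_z\mathcal L=-I/N$, and the step is complete.

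For (L3), it remains to show that only a null set of labels admits a zero outside $\mathcal O$. Put $h(t)=t/(1+e^t)$. Then

$$\partial_y\nabla_z\mathcal L=-\tfrac1N\operatorname{diag}\big(h'(y_iz_i)\big).$$

The function $h'$ has a single zero $t_*>1$, given by $(t_*-1)e^{t_*}=1$. At a zero of $\Psi_y$, with $z=\Phi(u)$, we have

$$r_j=\frac{y_j}{N(1+e^{y_jz_j})}\qquad\text{for all }j.\tag{7}$$

A zero outside $\mathcal O$ therefore satisfies $r_iz_i=c_*:=h(t_*)/N>0$ for some $i$.

Let $\mathcal N=\pi(\mathcal E_\alpha)$ and $\mathcal N_i=\{(r,z)\in\mathcal N:r_iz_i=c_*\}$. By Lemma 1(iii), $\dim\mathcal N\le n$. Since $\Phi$ is homogeneous, $(t,r,z)\mapsto(r,tz)$ maps $(0,\infty)\times\mathcal N_i$ into $\mathcal N$. This map is injective because $c_*\ne0$. Hence $\dim\mathcal N_i\le n-1$.

For given $(r,z)$, equation (7) has at most two solutions $y_j$. Indeed, it is linear in $y_j$ if $z_j=0$, and otherwise it reads $h(y_jz_j)=Nr_jz_j$. By Fact 1, the labels arising from $\mathcal N_i$ form a set of dimension at most $n-1$, which is null.

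*Step 2: regularity implies the Morse–Bott property.* Let $y$ be as in Step 1, and let $(r,u)\in\mathcal E_\alpha$ be a zero of $\Psi_y$. The map $\Psi_y$ factors through $\pi$ and has rank $n$ at this point. Thus $\dim T+\dim J\mathcal K=n$, and Lemma 1(ii) becomes an equality:

$$T=(J\mathcal K)^\perp.\tag{8}$$

The manifold $\Psi_y^{-1}(0)$ lies in the graph of the smooth map $u\mapsto-\nabla_z\mathcal L(\Phi(u),y)$. It therefore projects diffeomorphically onto a submanifold $\mathcal M$ of critical points. Differentiating $\nabla f=0$ along $\mathcal M$ shows that its tangent space is contained in $\ker\nabla^2f(u)$.

Conversely, let $\nabla^2f(u)v=0$ and set $\dot r=-HJv$. By (6), $S(r)v=J^T\dot r$, so $\dot r\perp J\mathcal K$. Now (8) gives $\dot r\in T$, and Lemma 1(i) shows that $(\dot r,v)$ is tangent to $\mathcal E_\alpha$. Since $D\Psi_y(\dot r,v)=\dot r+HJv=0$, the vector $v$ is tangent to $\mathcal M$. □

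**Corollary 1.** *Let $\mathcal V$ be the set of critical values of $f$.*

*(i) For every $y$ in the closure of $\mathcal Y$, the set $\mathcal V$ is finite. For each $B>0$ there are $\beta\in(0,1)$ and $C_B>0$ such that $\operatorname{dist}(f(u),\mathcal V)^\beta\le C_B\|\nabla f(u)\|$ whenever $f(u)\le B$.*

*(ii) For $y$ as in Proposition 1, there is $\kappa>0$ such that $\operatorname{dist}(f(u),\mathcal V)\le\kappa\|\nabla f(u)\|^2$ for all $u$.*

*Proof.* The origin is critical, so $f_0:=f(0)\in\mathcal V$. With $z=\Phi(u)$, homogeneity and convexity give

$$\langle\nabla f(u),u\rangle=2\langle\nabla_z\mathcal L(z,y),z\rangle+\lambda\|u\|^2\ge2(f(u)-f_0).$$

Moreover, $\|u\|^2\le2f(u)/\lambda$. Consequently,

$$\|\nabla f(u)\|^2\ge\frac\lambda2f(u)\ge\frac\lambda2\operatorname{dist}(f(u),\mathcal V)\qquad\text{if }f(u)>2f_0.\tag{9}$$

In particular, all critical points lie in the compact set $\{f\le2f_0\}$.

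Since $f$ is analytic, Łojasiewicz's inequality [13] gives $|f(u)-f(u^*)|^{\beta}\le C\|\nabla f(u)\|$ near each critical point $u^*$, for some $\beta\in(0,1)$ and $C>0$. Such a neighborhood carries only one critical value. Near any other point, the gradient is bounded away from zero. A finite cover of a sublevel set, with the largest of the exponents, proves (i).

For (ii), we use the standard passage from the Morse–Bott property to the exponent $1/2$ (cf. [14]). Let $u$ be close to a critical point $u^*$, and let $\bar u$ be its projection onto the manifold $\mathcal M$ through $u^*$. Then $f(\bar u)=f(u^*)$, and $u-\bar u$ is normal to $\mathcal M$. By continuity, the Hessian is uniformly injective on the normal spaces near $u^*$. Taylor expansion gives

$$\|\nabla f(u)\|\ge c\|u-\bar u\|,\qquad|f(u)-f(u^*)|\le C\|u-\bar u\|^2$$

for some $c,C>0$. A finite cover of $\{f\le2f_0\}$, together with (9), proves (ii). □

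## 3 Piecewise Quadratic Networks of Arbitrary Width

We now reduce all widths and all activation patterns to a single function of the form (5). Grouping neurons by activation pattern follows Pilanci and Ergen [15]. The use of gradients along faces follows [16, 17].

The hyperplanes in Definition 1 partition $\mathbb R^p$ into finitely many *faces*, according to the signs $+,0,-$ of their defining linear forms. A face $s$ is relatively open in its span $L_s$, and every closed cell that meets $s$ contains $s$. On $s$, the map $\phi$ agrees with a homogeneous quadratic map $\phi_s:L_s\to\mathbb R^n$. From now on, $f$ denotes the function (5) associated with

$$\Phi(u)=\sum_s\sum_{j=1}^p\phi_s(u_{s,j}),\qquad u_{s,j}\in L_s.\tag{10}$$

We also need infinite widths. For a measure $\nu$ and $\Theta\in L^2(\nu;\mathbb R^p)$, set

$$z(\Theta)=\int\phi(\Theta)\,d\nu,\qquad F(\Theta)=\mathcal L(z(\Theta),y)+\frac\lambda2\|\Theta\|^2,\qquad r(\Theta)=-\nabla_z\mathcal L(z(\Theta),y).$$

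Counting measure on $[m]$ recovers Problem (2).

Let $S_s(r)\theta$ denote the gradient, within $L_s$, of $\frac\lambda2\|\theta\|^2-r^T\phi_s(\theta)$. It is linear in $\theta$. The *tangential gradient* $\nabla^\tau F(\Theta)$ assigns the vector $S_s(r(\Theta))\theta$ to each neuron $\theta$ lying in the face $s$.

**Lemma 2.** *(i) For every $\nu$ and $\Theta\in L^2(\nu;\mathbb R^p)$, there is $u$ with*

$$F(\Theta)=f(u),\qquad\|\nabla^\tau F(\Theta)\|=\|\nabla f(u)\|.$$

*(ii) At finite width, let $s_j$ be the face containing $\theta_j$, and put $L_\Theta=\prod_jL_{s_j}$. The orthogonal projection of every $g\in\partial F(\Theta)$ onto $L_\Theta$ equals $\nabla^\tau F(\Theta)$.*

*Proof.* (i) Let $G_s=\int_{\{\Theta\in s\}}\Theta\Theta^Td\nu$, and take $u_{s,1},\dots,u_{s,p}\in L_s$ to be the columns of $G_s^{1/2}$. Every quadratic form $Q$ on $L_s$ satisfies

$$\int_{\{\Theta\in s\}}Q(\Theta)\,d\nu=\sum_{j=1}^pQ(u_{s,j}).$$

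Apply this to the squared norm and to the coordinates of $\phi_s$. We obtain $\|u\|=\|\Theta\|$ and $\Phi(u)=z(\Theta)$, so the objective values and the residuals agree. Applying it to $Q(\theta)=\|S_s(r)\theta\|^2$ shows that the gradient norms agree.

(ii) On each product $C$ of closed cells, $F$ agrees with a smooth function $F_C$. The set $\partial F(\Theta)$ is the convex hull of the gradients $\nabla F_C(\Theta)$ with $\Theta\in C$. Each such $F_C$ agrees with $F$ on $\prod_js_j$, which is a neighborhood of $\Theta$ in $L_\Theta$. All these gradients thus have the stated projection. □

*Proof of Theorem 1.* Let $\mathcal Y_0$ be the set given by Proposition 1 for the map (10), and take $\mathcal V$ and $\kappa$ from Corollary 1. By Lemma 2(i),

$$\operatorname{dist}(F(\Theta),\mathcal V)\le\kappa\|\nabla^\tau F(\Theta)\|^2\qquad\text{for all }\nu\text{ and }\Theta.\tag{11}$$

Lemma 2(ii) gives $\|\nabla^\tau F(\Theta)\|\le\operatorname{dist}(0,\partial F(\Theta))$, and (3) follows. □

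*Proof of Theorem 2.* (i) An absolutely continuous scalar function has zero derivative almost everywhere on its zero set. Applying this to the defining linear forms of the hyperplanes, evaluated at each neuron, gives $\dot\Theta(t)\in L_{\Theta(t)}$ for almost every $t$. By Lemma 2(ii), $\dot\Theta=-\nabla^\tau F(\Theta)$ almost everywhere. Since $F$ is locally Lipschitz and smooth along the current face,

$$\frac d{dt}F(\Theta)=-\|\dot\Theta\|^2\le-\frac1\kappa\operatorname{dist}(F(\Theta),\mathcal V)\qquad\text{for almost every }t.\tag{12}$$

As $F\ge0$, the objective decreases to some $v\in\mathcal V$. Put $e(t)=F(\Theta(t))-v$. Once $e\le\gamma$, we have $\operatorname{dist}(F(\Theta),\mathcal V)=e$, and hence $\dot e\le-e/\kappa$. While $0<e\le\gamma$, (12) also gives

$$\|\dot\Theta\|\le\|\dot\Theta\|^2\sqrt{\kappa/e}=-2\sqrt\kappa\,\frac d{dt}\sqrt e.$$

If $e$ reaches zero, the curve is constant afterwards. The curve therefore converges, and

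$$\|\Theta(t)-\Theta^\infty\|\le2\sqrt{\kappa e(t)}\qquad\text{whenever }e(t)\le\gamma.\tag{13}$$

Finally, $\dot\Theta(t_k)\to0$ along a sequence of times $t_k\to\infty$ at which the inclusion holds. The graph of $\partial F$ is closed, so $\Theta^\infty$ is critical.

(ii) The map $\partial F$ is upper semicontinuous with nonempty compact convex values, so a local solution of $\dot\Theta\in-\partial F(\Theta)$ starts from every point [18]. By (12), it stays in a compact sublevel set and extends to all times. By (3), $\min F\in\mathcal V$. If $F(\Theta)\le\min F+\gamma$, the flow from $\Theta$ must then have limiting value $\min F$. Combining (13) at $t=0$ with (3) proves (4).

(iii) By (A1), $F(\Theta^k)$ decreases to some $v$ and $\Delta_k\to0$. By (A2) and (11), $v\in\mathcal V$. Put $e_k=F(\Theta^k)-v$. Whenever $e_k\le\gamma$,

$$e_{k+1}=\min\{e_k,e_{k+1}\}\le\kappa\kappa_2^2\|\Delta_k\|^2\le\frac{\kappa\kappa_2^2}{\kappa_1}(e_k-e_{k+1}).$$

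Rearranging gives

$$e_{k+1}\le\frac{\kappa\kappa_2^2}{\kappa_1+\kappa\kappa_2^2}\,e_k.\tag{14}$$

Since $\|\Delta_k\|\le\sqrt{e_k/\kappa_1}$, the sequence converges R-linearly. Its limit is critical by (A2). □

## 4 Global Optimality from Random Initialization

In this section $\phi$ is $C^1$. Its derivative is continuous and piecewise linear, so it is $M$-Lipschitz for some $M$. Define

$$U_r(\theta):=\frac\lambda2\|\theta\|^2-r^T\phi(\theta).$$

**Lemma 3.** *Let $B>0$ and $R=\sqrt{2B/\lambda}$. The function $F$ is differentiable on $L^2(\nu;\mathbb R^p)$, with $\nabla F(\Theta)=\nabla U_{r(\Theta)}\circ\Theta$. There is $L$, independent of $\nu$, such that:*

*(i) On the ball $\|\Theta\|\le2R$, the maps $F$, $r$ and $\nabla F$ are $L$-Lipschitz. For $\Theta$ in this ball, $\nabla U_{r(\Theta)}$ is $L$-Lipschitz on $\mathbb R^p$.*

*(ii) If $F(\Theta^0)\le B$ and $\eta\le1/(2L)$, gradient descent satisfies (A1) and (A2) with $\kappa_1=1/(2\eta)$ and $\kappa_2=1/\eta$.*

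*Proof.* We have $\|\phi(\theta+v)-\phi(\theta)-D\phi(\theta)v\|\le\frac M2\|v\|^2$. Integration and the Cauchy–Schwarz inequality show that $z(\cdot)$ is Fréchet differentiable with $M$-Lipschitz derivative. Both $z$ and its derivative vanish at $0$. The chain rule gives the formula for $\nabla F$ and the bounds on the ball. Since $\nabla U_r$ is $(\lambda+M\|r\|)$-Lipschitz, (i) follows.

If $F(\Theta^k)\le B$, then $\|\Theta^k\|\le R$. As $\nabla F(0)=0$, the step has length at most $\eta LR\le R$. It stays in the ball, so the descent lemma gives (A1). Condition (A2) follows from $\Delta_k=-\eta\nabla F(\Theta^k)$. □

Step 2 below adapts the escape argument of [7] to discrete time. Combining an infinite-width analysis with a local gradient inequality is the strategy of [8].

*Proof of Theorem 3.* Let $\mu$ be the law of $\xi_1$, and let $\bar\Theta^0\in L^2(\mu;\mathbb R^p)$ be the identity map. Put $B=F(\bar\Theta^0)+1$, take $L$ from Lemma 3, and set $\eta_0=1/(2L)$. Let $\bar\Theta^k$ be the gradient descent iterates from $\bar\Theta^0$. By Corollary 1(i), $\mathcal V$ is finite and $\gamma$ is defined for every label vector under consideration.

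*Step 1: every run with $F(\Theta^0)\le B$ has finite length, for any $\nu$.* The tangential gradient is a pointwise projection of the gradient. Corollary 1(i) and Lemma 2(i) therefore give

$$\operatorname{dist}(F(\Theta^k),\mathcal V)^\beta\le C_B\|\nabla F(\Theta^k)\|.$$

By (A1), the gradients tend to zero, so $F(\Theta^k)$ decreases to some $v\in\mathcal V$. Put $e_k=F(\Theta^k)-v$. If some $e_k$ vanishes, the sequence is eventually constant. Otherwise, for large $k$, concavity gives

$$e_k^{1-\beta}-e_{k+1}^{1-\beta}\ge(1-\beta)e_k^{-\beta}\,\frac\eta2\|\nabla F(\Theta^k)\|^2\ge\frac{1-\beta}{2C_B}\|\Delta_k\|.$$

Thus $\sum_k\|\Delta_k\|<\infty$, and the iterates converge to a critical point with value in $\mathcal V$.

*Step 2: the infinite-width limit $\bar\Theta^\infty$ is optimal.* For $k\le\infty$, put $r_k=r(\bar\Theta^k)$, $U_k=U_{r_k}$, and $q_k(\theta)=U_k(\theta)/\|\theta\|^2$ for $\theta\ne0$. Each neuron moves by the positively homogeneous map

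$$T_k=\mathrm{id}-\eta\nabla U_k.$$

Since $\eta L\le1/2$, this map is a homeomorphism of $\mathbb R^p$. The law of $\bar\Theta^k$ thus has full support for every finite $k$. We claim that

$$q_k(T_k\theta)\le q_k(\theta),\qquad\|T_k\theta\|\ge(1-2\eta q_k(\theta))\|\theta\|.\tag{15}$$

By homogeneity, assume $\|\theta\|=1$ and write $q=q_k(\theta)$, so that $|2q|\le L$. Euler's identity gives $\langle T_k\theta,\theta\rangle=1-2\eta q$, which proves the second inequality.

For the first, let $\tilde U=U_k-q\|\cdot\|^2$ and $g=\nabla\tilde U(\theta)$. Then $\tilde U(\theta)=0$, the map $\nabla\tilde U$ is $2L$-Lipschitz, and

$$T_k\theta=(1-2\eta q)(\theta-\eta'g),\qquad0<\eta':=\frac\eta{1-2\eta q}\le\frac1L.$$

The descent lemma gives $\tilde U(\theta-\eta'g)\le-\eta'(1-L\eta')\|g\|^2\le0$. Hence $\tilde U(T_k\theta)\le0$, and (15) is proved.

Suppose that $q_\infty$ takes the value $-4c$ for some $c>0$. We have $|q_{k+1}-q_k|\le\frac M2\|r_{k+1}-r_k\|$ everywhere, and these bounds are summable by Step 1. Choose $k_0$ so that their sum over $k\ge k_0$ is at most $c$. The open set $\{q_{k_0}<-2c\}$ is then nonempty, so it contains a positive mass of neurons at time $k_0$.

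By (15), these neurons satisfy $q_k\le-c$ at all later times. Their norms grow by a factor of at least $1+2\eta c$ at each step, which contradicts $\|\bar\Theta^k\|\le R$. Therefore $U_\infty\ge0$.

Stationarity gives $\int U_\infty(\bar\Theta^\infty)\,d\mu=\frac12\langle\nabla F(\bar\Theta^\infty),\bar\Theta^\infty\rangle=0$. By convexity of the loss, every $\nu$ and $\Theta$ satisfy

$$F(\Theta)\ge F(\bar\Theta^\infty)+\int U_\infty(\Theta)\,d\nu-\int U_\infty(\bar\Theta^\infty)\,d\mu\ge F(\bar\Theta^\infty)=:v^*.\tag{16}$$

*Step 3: finite width.* Choose $k_1$ with $F(\bar\Theta^{k_1})<v^*+\gamma$. Let $\mu_m$ be the empirical measure of $\xi_1,\dots,\xi_m$. By homogeneity, the run from $(\xi_j/\sqrt m)_j$ has the same objective values as a run from any random variable with law $\mu_m$.

Almost surely, $\mu_m\to\mu$ weakly and the second moments converge, so the $2$-Wasserstein distance tends to zero. We may thus couple the two initializations so that their $L^2$ distance tends to zero. By Lemma 3(i), for all large $m$ we have

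$$F(\Theta^0)\le B,\qquad F(\Theta^{k_1})<v^*+\gamma.$$

By Step 1 and (16), the run converges to a point whose value lies in $\mathcal V\cap[v^*,v^*+\gamma)=\{v^*\}$. This proves (i).

If $y\in\mathcal Y_0$, then (14) applies for all $k\ge k_1$, and its factor equals $\rho$. Hence $e_k\le B\rho^{k-k_1}$ for all $k\ge0$. Summing $\|\Delta_k\|\le\sqrt{2\eta e_k}$ proves (ii). □

## 5 Exceptional Labels and Cubic Models

The first example shows that the exceptional labels cannot be removed by excluding finitely many penalties.

**Proposition 2.** *There is a data set for which the ReLU problem with the MSE loss and width two violates (4), for every choice of $\kappa,\gamma>0$ and every $\lambda\in(0,1/2)$.*

*Proof.* Let $K=1$ and $y=(1,1)$, and let $x_1,x_2$ be unit vectors at angle $2\pi/3$. Then $x_0=x_1+x_2$ is also a unit vector, and

$$(w^Tx_1)_++(w^Tx_2)_+=\max\{0,w^Tx_0,w^Tx_1,w^Tx_2\}\le\|w\|.$$

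It follows that $F\ge\frac14\|z-y\|^2+\lambda(z_1+z_2)$. Equality holds exactly when every neuron has the form $t(1,x_i)$ with $t\ge0$ and $i\in\{0,1,2\}$. The minimizers are the networks of this form with $z_1=z_2=c:=1-2\lambda$.

Let $\Theta_\epsilon$ have the neurons $\sqrt{2c}\,(1,x_0)$ and $\epsilon(1,x_1)$. For $\epsilon>0$, the function $F$ is differentiable at $\Theta_\epsilon$, and $r=(\lambda-\epsilon^2/2,\lambda)$. Hence $\|\nabla F(\Theta_\epsilon)\|=O(\epsilon^2)$.

At any minimizer near $\Theta_0$, the first neuron is a multiple of $(1,x_0)$. The condition $z_1=z_2$ forces the same for the second. Thus $\operatorname{dist}(\Theta_\epsilon,\mathcal X)\ge c'\epsilon$ for some $c'>0$ and all small $\epsilon$, while $F(\Theta_\epsilon)\to\min F$. □

The second example shows that degree two is essential.

**Proposition 3.** *Let $\Phi(u)=u_1^3+\frac32u_1u_2^2$. For every $y>\lambda^{3/4}$, the function $f(u)=\frac12(\Phi(u)-y)^2+\frac\lambda2\|u\|^2$ fails to be Morse–Bott at its global minimizers.*

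*Proof.* In polar coordinates $(\varrho,\omega)$,

$$\Phi=\varrho^3\Big(1-\tfrac12(1-\cos\omega)^2(2+\cos\omega)\Big).$$

Since $f(y^{1/3},0)<y^2/2$, every minimizer has $\Phi>0$. It also has $\omega=0$, because otherwise $(\Phi^{1/3},0)$ would give the same output with a smaller norm.

Along the circle through a minimizer, $f-\min f=O(\omega^4)$, whereas the distance to the minimizers is of order $|\omega|$. The Morse–Bott property would imply quadratic growth in this distance, which is a contradiction. □

## References

[1] *Linear convergence analysis of neural collapse under the MSE loss.* Manuscript, July 5, 2024.

[2] P. Chen, R. Jiang, and P. Wang. Error bound analysis for the regularized loss of deep linear neural networks. arXiv:2502.11152.

[3] S. S. Du, X. Zhai, B. Póczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

[4] S. Akiyama and T. Suzuki. On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. *ICML*, 2021.

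[5] T. Milne. Piecewise strong convexity of neural networks. *NeurIPS*, 2019.

[6] S. Eberle, A. Jentzen, A. Riekert, and G. S. Weiss. Existence, uniqueness, and convergence rates for gradient flows in the training of artificial neural networks with ReLU activation. *Electronic Research Archive*, 31, 2023.

[7] L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

[8] L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. *Mathematical Programming*, 194, 2022.

[9] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization*, 26, 2016.

[10] N. Bottman, Y. Cooper, and A. Lerario. How regularization affects the geometry of loss functions. arXiv:2307.15744.

[11] C. Josz and W. Ouyang. Computing Kurdyka–Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553.

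[12] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84, 1996.

[13] S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*. CNRS, 1963.

[14] Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096.

[15] M. Pilanci and T. Ergen. Neural networks are convex regularizers: exact polynomial-time convex optimization formulations for two-layer networks. *ICML*, 2020.

[16] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM Journal on Optimization*, 18, 2007.

[17] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 20, 2020.

[18] J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.
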